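# Sharp Stability and Steady-State Analysis of LMS Adaptive Networks in the Presence of Data-Dependent Transmission Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies diffusion least-mean-squares (LMS) networks in which the loss of a packet may depend on all past data, as it does under reactive jamming. No packet is altered. The effect of such errors is governed by one number $\kappa\ge1$, which measures the imbalance of the conditional combining weights. Independent errors correspond to $\kappa\to1$. We obtain the exact worst-case learning curve and steady-state mean-square deviation (MSD), and a mean-square stability condition that is sharp apart from its boundary. A step-size that is safe for all networks exists if and only if $\kappa<2.1426\ldots$, whatever the filter length. As the step-size tends to zero, the worst-case MSD approaches the floor $(\kappa^2-1)\sigma_v^2/\sigma_u^2$. We also determine which combining rules are immune to every such error process.

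## I. Introduction

In a diffusion network, each sensor averages the estimates of its neighbors and corrects the average with its own measurement [2], [3]. The scheme needs no fusion center, which makes it attractive for wireless monitoring. Its performance then depends on which packets arrive.

Ghazanfari-Rad and Labeau [1] analyzed this dependence for white Gaussian regressors of length $M$. They showed that the estimates are asymptotically unbiased, derived the steady-state MSD, and proved mean-square stability under

$$0<\mu_k<\frac{2}{(M+2)\sigma_{u_k}^2},\tag{1}$$

whatever the error probabilities. They list attacks among the causes of errors, but their analysis requires the errors to be independent of the estimates being exchanged. A jammer that listens before it acts violates this requirement.

Later studies of random topologies and fading links retain the independence assumption [4], [5]. Dependent networks have been treated with diminishing step-sizes, for weights that are doubly stochastic either surely [6] or in conditional expectation [7]. In [8], the graph may depend on the regressors, but the gains decay and the noise is independent of the graph. Upper bounds for one event-triggered diffusion scheme appear in [9], and attacks that forge packets are studied in [10]. To our knowledge, no sharp stability condition or worst-case MSD is known for constant step-sizes and general data-dependent losses.

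We provide both. Our stability condition contains (1) as a special case. The conditional balance condition of [7] is the case $\kappa=1$ with uniform node weights, and we quantify what happens beyond it.

Several tools are borrowed. Jensen's inequality is applied to the combining step as in [11]. The moment function $h$ below is the one used for stochastic gradient descent in [12]. Our worst-case errors are a form of Brunet–Derrida selection [13], [14], and our thresholds have the form of the speed of a branching random walk [15]. Inequality (10) uses the formula for conditional value-at-risk [16].

Section II contains the formulation and the five results. Section III explains how to bound $\kappa$, and Section IV how to reduce it. Section V gives examples and Section VI concludes. The longer derivations are in the appendices.

## II. Analysis of Diffusion LMS under Data-Dependent Errors

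### A. Problem Formulation

Node $k\in\{1,\dots,N\}$ observes $d_{k,i}=u_{k,i}^Tw^o+v_{k,i}$. Let $\mathcal S_{k,i}$ consist of $k$ and the neighbors it hears at iteration $i$. The combine-then-adapt algorithm of [1] is

$$\phi_{k,i}=\sum_{l\in\mathcal S_{k,i}}a_{k,l,i}w_{l,i},\qquad w_{k,i+1}=\phi_{k,i}+\mu_ku_{k,i}(d_{k,i}-u_{k,i}^T\phi_{k,i}).$$

A *combining rule* assigns a row-stochastic matrix $A_i=[a_{k,l,i}]$ to each loss pattern. The deviations $x_{k,i}=w_{k,i}-w^o$ and $y_{k,i}=\phi_{k,i}-w^o$ satisfy

$$y_{k,i}=\sum_la_{k,l,i}x_{l,i},\qquad x_{k,i+1}=(I-\mu_ku_{k,i}u_{k,i}^T)y_{k,i}+\mu_ku_{k,i}v_{k,i}.\tag{2}$$

The data are i.i.d. in time, with $u_{k,i}\sim\mathcal N(0,\sigma_{u_k}^2I_M)$, $v_{k,i}\sim\mathcal N(0,\sigma_{v_k}^2)$ and positive variances. The noises are independent of each other and of the regressors. Regressors at different nodes may be arbitrarily dependent. Initial weights are deterministic. We call the nodes *identical* if their step-sizes and variances coincide.

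Let $\mathcal F_i$ contain all data, losses and randomization before iteration $i$. We assume only that the errors are *causal*: the data of iteration $i$ are independent of the pair $(\mathcal F_i,A_i)$. We call the errors **$\kappa$-balanced** if some deterministic probability vector $\pi>0$ satisfies, entrywise,

$$\pi^TE[A_i\mid\mathcal F_i]\le\kappa\,\pi^T\quad\text{almost surely, for all } i.\tag{3}$$

Thus the expected influence of a node grows by at most a factor $\kappa$ in one exchange. Every causal error process satisfies (3) for some $\kappa$. The errors of [1] satisfy it for every $\kappa>1$ (Section III).

We write $\mathrm{MSD}_i=\sum_k\pi_kE\|x_{k,i}\|^2$, which is the usual global MSD when $\pi$ is uniform. The network is *mean-square stable* if this sequence is bounded.

For every convex $f\ge0$ on $\mathbb R^M$, Jensen's inequality and (3) give

$$\sum_k\pi_kE[f(y_{k,i})\mid\mathcal F_i]\le\kappa\sum_l\pi_lf(x_{l,i}).\tag{4}$$

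To describe the adaptation step, let $g\sim\mathcal N(0,I_M)$, let $e_1$ be the first unit vector, and define

$$Y=\|(I-\epsilon gg^T)e_1\|,\qquad h(\epsilon,p)=EY^p,\qquad H(\epsilon)=\min_{p\ge2}h(\epsilon,p).\tag{5}$$

The minimum exists because $h$ is continuous in $p$ and tends to infinity. By rotation invariance, $\|(I-\mu_ku_{k,i}u_{k,i}^T)y\|$ has the law of $\|y\|Y$ with $\epsilon=\epsilon_k:=\mu_k\sigma_{u_k}^2$.

Put $\eta_k=h(\epsilon_k,2)=1-2\epsilon_k+(M+2)\epsilon_k^2$, so that (1) reads $\eta_k<1$. Then (2) and (4) imply

$$\mathrm{MSD}_{i+1}\le\kappa\big(\max_k\eta_k\big)\mathrm{MSD}_i+M\sum_k\pi_k\mu_k^2\sigma_{u_k}^2\sigma_{v_k}^2.\tag{6}$$

### B. Mean Analysis

Fix a network, a rule and a common step-size $\mu$. Let $\mathcal A$ be the set of matrices the rule produces from the possible loss patterns. Assume that the error-free matrix $A_*\in\mathcal A$ is primitive, with left Perron probability vector $\pi$.

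If $\pi^TA=\pi^T$ for all $A\in\mathcal A$, then (6) holds with $\kappa=1$ for all causal errors. Suppose instead that $\pi^TA'\ne\pi^T$ for some $A'\in\mathcal A$. The matrix $\bar A=(A_*+A')/2$ is primitive. Let $\bar\pi$ be its left Perron probability vector, and put $c=(A'-A_*)^T\bar\pi$. Then $c\neq0$, since otherwise both matrices would fix $\bar\pi$, forcing $\bar\pi=\pi$.

Let $\xi_i\in\mathbb R^N$ have entries $(e_1^Tu_{k,i})v_{k,i}$. Choose $A_{i+1}=A'$ if $c^T\xi_i>0$, and $A_{i+1}=A_*$ otherwise. Given the regressors, $c^T\xi_i$ is almost surely a nondegenerate centered Gaussian variable. Hence $A_{i+1}$ is a fair choice, independent of the regressors and of the $y_{k,i}$. The vector $m_i$ with entries $e_1^TEy_{k,i}$ therefore obeys

$$m_{i+1}=\bar A(I-\mu\Sigma)m_i+\mu\psi,\qquad\Sigma=\operatorname{diag}(\sigma_{u_k}^2),\quad\psi=E[A_{i+1}\xi_i].$$

For small $\mu$, this map contracts the maximum norm by the factor $1-\mu\min_k\sigma_{u_k}^2$. Its fixed point $m$ is thus bounded uniformly in $\mu$, and

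$$(I-\bar A)m=\mu(\psi-\bar A\Sigma m),\qquad\bar\pi^T\Sigma m=\bar\pi^T\psi=E(c^T\xi_0)_+.$$

As $\mu\to0$, the first identity forces every limit point of $m$ to have equal entries, and the second determines them. Since $Ex_{k,i+1}=(1-\epsilon_k)Ey_{k,i}$, every node satisfies

$$\lim_{\mu\to0}\lim_{i\to\infty}e_1^TEx_{k,i}=\frac{E(c^T\xi_0)_+}{\sum_l\bar\pi_l\sigma_{u_l}^2}>0.\tag{7}$$

**Result 1 (immune rules).** *If all matrices in $\mathcal A$ fix $\pi$, then under any causal errors (1) ensures mean-square stability and $\limsup_i\mathrm{MSD}_i=O(\mu)$. Otherwise, a causal error process with only two loss patterns produces the nonvanishing bias (7) at every node.*

Suppose $N\ge2$, each node sets its weights from $\mathcal S_{k,i}$ alone, and incoming packets can be lost independently of outgoing ones. Then the second case always applies. Indeed, silencing one receiver changes exactly one row of $A_*$, and so changes $\pi^TA_*$. This covers the relative degree, enhanced relative degree and relative variance rules used in [1].

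### C. Mean-Square Analysis

Consider identical nodes, and put $\sigma^2=\sigma_v^2/\sigma_u^2$. Let $\zeta\sim\mathcal N(0,1)$ be independent of $g$. Let $\mathcal K$ be the Markov kernel on $[0,\infty)$ that sends $r$ to the law of

$$\|re_1+\epsilon g(\sigma\zeta-rg_1)\|.\tag{8}$$

This is the law of $\|x_{k,i+1}\|$ given $\|y_{k,i}\|=r$.

For a law $\nu$ on the line, let $\mathcal T\nu$ be its upper $1/\kappa$ fraction, renormalized. Starting from $\nu_0=\delta_{r_0}$ with $r_0=\max_k\|x_{k,0}\|$, define

$$(\mathcal T\nu)[x,\infty)=\min\{1,\kappa\,\nu[x,\infty)\},\qquad\nu_{i+1}=\mathcal K\mathcal T\nu_i.\tag{9}$$

We claim that $\sum_k\pi_kEf(\|x_{k,i}\|)\le\int f\,d\nu_i$ for every nondecreasing convex $f\ge0$ of polynomial growth. This is clear for $i=0$. Assume it at time $i$, let $x_*$ be the lowest point of the support of $\mathcal T\nu_i$, and put $c=f(x_*)$. Applying (4) and the hypothesis to $(f-c)_+$ gives

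$$\sum_k\pi_kEf(\|y_{k,i}\|)\le c+\kappa\int(f-c)_+\,d\nu_i=\int f\,d(\mathcal T\nu_i).\tag{10}$$

The equality holds because $\mathcal T\nu_i=\kappa\nu_i$ on $(x_*,\infty)$.

Now let $F(r)$ be the expectation of $f$ evaluated at (8). It is convex in $r\in\mathbb R$, and it is even by the symmetry of $\zeta$. It is therefore nondecreasing on $[0,\infty)$. Applying (10) to $F$ proves the claim at time $i+1$.

Next, let $W_p$ be the Wasserstein distance, that is, the $L^p$ distance between quantile functions. The map $\mathcal T$ stretches the top $1/\kappa$ of a quantile function over the unit interval, so it multiplies $W_p^p$ by at most $\kappa$. For the same $(g,\zeta)$, the values of (8) at $r$ and $r'$ differ by at most $|r-r'|Y$. Hence

$$W_p^p(\mathcal K\mathcal T\nu,\mathcal K\mathcal T\nu')\le\kappa\,h(\epsilon,p)\,W_p^p(\nu,\nu').$$

If $\kappa H(\epsilon)<1$, take the minimizing $p\ge2$. By the contraction principle, $\mathcal K\mathcal T$ has a unique fixed point $\nu_\infty$ with finite $p$th moment. The laws $\nu_i$ converge to it geometrically, and so do their second moments.

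Taking $f(r)=r^2$ now gives the upper bounds in the next statement. Appendix B shows that they cannot be lowered.

**Result 2 (exact worst-case MSD).** *For identical nodes with $\|x_{k,0}\|=r_0$, take suprema over all finite networks, rules and $\kappa$-balanced errors. Then, for every $i$,*

$$\sup\mathrm{MSD}_i=\int r^2\,d\nu_i.\tag{11}$$

*If $\kappa H(\epsilon)<1$, then also*

$$\sup\,\limsup_{i\to\infty}\mathrm{MSD}_i=\int r^2\,d\nu_\infty.\tag{12}$$

A one-dimensional recursion thus gives the worst case over networks of every size. For $\kappa=1$, (12) equals the non-cooperative value $M\epsilon\sigma^2/(2-(M+2)\epsilon)$.

### D. Steady-State Error Floor

Under independent errors, the MSD can be made arbitrarily small by reducing the step-size. For $\kappa>1$ this fails. Let the nodes share a step-size $\mu$, and define

$$B=(\kappa^2-1)\,\frac{\max_k\sigma_{v_k}^2}{\min_k\sigma_{u_k}^2}.$$

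Appendices C and D establish the following.

**Result 3 (exact floor).**

*(a) Fix $N$, $M$, $\pi$, $\kappa$, the variances and $b>B$. There is $\mu_0>0$ such that, for $0<\mu<\mu_0$ and all errors satisfying (3),*

$$\limsup_{i\to\infty}E\max_k\|x_{k,i}\|^2\le b.\tag{13}$$

*(b) Let the nodes be identical and $0<b<B$. There are a finite complete network using the uniform rule $a_{k,l,i}=1/|\mathcal S_{k,i}|$ and a $\kappa$-balanced error process, neither depending on $\mu$, with the following property. For all small $\mu$ and any common initial vector, every node satisfies*

$$\liminf_{i\to\infty}\|Ex_{k,i}\|^2\ge b.\tag{14}$$

For identical nodes, the worst-case floor is therefore exactly $(\kappa^2-1)\sigma_v^2/\sigma_u^2$. It does not depend on $M$, and it is approached by bias alone. Equivalently, the errors can raise the limiting prediction error from $\sigma_v^2$ to $\kappa^2\sigma_v^2$, and no further.

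### E. Mean-Square Stability

The second-moment bound (6) is too weak when $\kappa>1$. Its condition $\kappa\eta_k<1$ fails for small step-sizes, and fails for every step-size once $\kappa\ge(M+2)/(M+1)$. Higher moments remove this defect.

For $p\ge2$, let $V_i=(\sum_k\pi_kE\|x_{k,i}\|^p)^{1/p}$. Minkowski's inequality in (2), followed by (4), gives

$$V_{i+1}\le\big(\kappa\max_kh(\epsilon_k,p)\big)^{1/p}V_i+\max_k\mu_k\big(E\|u_{k,i}v_{k,i}\|^p\big)^{1/p}.$$

Since $\mathrm{MSD}_i\le V_i^2$, this proves part (a) below. Part (b) is derived in Appendix E.

**Result 4 (sharp stability condition).**

*(a) Every network with $\kappa$-balanced errors is mean-square stable if*

$$\kappa\max_kh(\epsilon_k,p)<1\quad\text{for some }p\ge2.\tag{15}$$

*For a common value $\epsilon_k=\epsilon$, this condition is $\kappa H(\epsilon)<1$.*

*(b) If $\kappa H(\epsilon)>1$, there is a finite network of identical nodes with $\kappa$-balanced errors that diverges from every common initial vector other than $w^o$. For some $n$, $E\|x_{k,sn}\|^2$ grows exponentially in $s$ at every node.*

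Taking $p=2$ and $\kappa$ close to $1$ in (15) recovers the stability theorem (1) of [1].

It remains to decide when (15) can be met. Let $\omega=3.5911\ldots$ be the root of $\omega(\ln\omega-1)=1$, and put $\kappa_c=\sqrt{1+\omega}=2.1426\ldots$. Appendix F shows that, for every $M$,

$$H(\epsilon)>\frac1{\kappa_c}\ \text{ for all }\epsilon>0,\qquad\lim_{\epsilon\to0}H(\epsilon)=\frac1{\kappa_c}.\tag{16}$$

Combining (16) with Result 4 gives the last statement.

**Result 5 (critical imbalance).** *If $\kappa<\kappa_c$, every sufficiently small common $\epsilon$ stabilizes all networks with $\kappa$-balanced errors, whatever their size. If $\kappa\ge\kappa_c$, then for every $\epsilon>0$ some finite network with $\kappa$-balanced errors diverges in mean square.*

This is consistent with Result 3(a), where $\mu_0$ depends on the network.

## III. Modeling Transmission Errors

Suppose $E[A_i\mid\mathcal F_i]\le D$ entrywise for a fixed matrix $D$. Then (3) holds for every $\kappa$ above the spectral radius $\rho(D)$. To see this, take $\pi^T$ proportional to $\mathbf 1^T\sum_{j\ge0}(D/\kappa)^j$, which is positive and satisfies $\pi^TD\le\kappa\pi^T$. Three cases are of interest.

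1. **Independent errors.** In the model of [1], $D=EA_i$ is stochastic, so every $\kappa>1$ is admissible.
2. **Bounded dependence.** Suppose each node's weights depend only on its reception set. If the conditional probability of each such set is at most $c$ times a fixed nominal probability, then $D$ is $c$ times a stochastic matrix. Every $\kappa>c$ is admissible.
3. **Unrestricted jamming.** With uniform $\pi$, one may take $\kappa$ to be the largest column sum of any matrix in $\mathcal A$. For the uniform rule on a graph where each node has at most $\Delta$ other neighbors, this gives $\kappa\le1+\Delta/2$.

Memory in the errors is harmless by itself. If the errors are independent of the data, condition on the whole error sequence. Jensen's inequality then gives $\max_kE\|y_{k,i}\|^2\le\max_lE\|x_{l,i}\|^2$, so (1) still ensures stability.

## IV. Performance Improvement

The analysis suggests two remedies.

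The first is to keep the rule balanced. Start from symmetric weights, and move the weight of each failed link to the diagonal. If the two directions of a link are always used or discarded together, all matrices are doubly stochastic, and Result 1 gives immunity. This requires both ends to agree on whether the exchange succeeded.

The second needs no agreement. Replace $A_i$ by $(1-\delta)I+\delta A_i$ with $0<\delta\le1$. Then (3) holds with $1+\delta(\kappa-1)$ in place of $\kappa$. A small enough $\delta$ brings the imbalance below $\kappa_c$, at the cost of slower mixing. For identical nodes, it also bounds the floor by

$$\big(2\delta(\kappa-1)+\delta^2(\kappa-1)^2\big)\sigma^2.$$

## V. Examples

Take two identical nodes with independent data and the uniform rule. Let $A'$ correspond to losing the packet from node 2 to node 1. In Section II-B we get $\bar\pi=(2/3,1/3)^T$ and $c=(1/3,-1/3)^T$. The difference of the two entries of $\xi_0$ has a Laplace law with scale $\sigma_u\sigma_v$, so the bias (7) equals $\sigma/6$. The losses here are i.i.d. with probability $1/2$, so their record alone does not reveal the attack. Under data-independent losses with the same law, the estimates would be asymptotically unbiased.

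Now take a ring of identical nodes with the uniform rule and unrestricted jamming. Section III gives $\kappa=2<\kappa_c$. One interval of step-sizes therefore stabilizes rings of all lengths, and each ring has a floor of at most $3\sigma^2$.

## VI. Conclusion

We extended the stability and steady-state analysis of [1] to arbitrary causal transmission errors. The imbalance $\kappa$ determines the worst-case learning curve, the stability region and the error floor, and a universally safe step-size exists exactly when $\kappa<\kappa_c$.

Sharpness in Results 2–5 refers to the class of all $\kappa$-balanced networks, and a given topology may behave better. The extremal networks in Results 2 and 4 adopt a received estimate outright, while those in Result 3 use ordinary averaging. We have not settled the boundary case $\kappa H(\epsilon)=1$.

## Appendix A. Ranked Errors

Let $\mathcal K$ now be any Markov kernel on an interval of the line that is *monotone*, meaning that $z\mapsto\mathcal K(z,[x,\infty))$ is nondecreasing for all $x$. Define $\nu_j$ by (9), starting from a point mass.

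Give each of $N$ nodes a score, initially equal to that point. At each step, rank the scores in decreasing order, breaking ties at random. Each node independently draws $J_k$ with

$$P(J_k\le m)=\min\{1,\kappa m/N\},\qquad m=0,1,\dots,N.\tag{17}$$

It takes the score of rank $J_k+L$ and moves it by $\mathcal K$, independently of the other nodes. Here either $L=0$, or $\kappa>1$ and $L=o(N)$ with $N$ large. Let $z_{k,j}$ be the score after $j$ steps.

**Lemma 1.** *If $f$ is continuous and $\int f^2\,d(\mathcal K^j\nu_0)<\infty$, then $Ef(z_{k,j})\to\int f\,d\nu_j$ as $N\to\infty$.*

*Proof.* Let $\hat\nu_j$ be the empirical law of the scores. Given the past, the next scores are i.i.d. with law $\mathcal K\hat\tau_j$, where

$$\hat\tau_j[x,\infty)=\min\{1,\kappa(\hat\nu_j[x,\infty)-L/N)_+\}.$$

Let $\operatorname{dist}$ be the largest difference between two laws on a half-line. A monotone kernel does not increase it, because a nondecreasing function with values in $[0,1]$ is a mixture of indicators of half-lines. The empirical law of $N$ i.i.d. samples is within expected distance $CN^{-1/2}$ of their common law, with $C$ universal [17]. Hence

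$$E\operatorname{dist}(\hat\nu_{j+1},\nu_{j+1})\le\kappa\,E\operatorname{dist}(\hat\nu_j,\nu_j)+\kappa L/N+CN^{-1/2}.$$

It follows that $E\hat\nu_j$, which is the law of $z_{k,j}$, converges weakly to $\nu_j$.

Each rank is drawn with probability at most $\kappa/N$, so $\hat\tau_j\le\kappa\hat\nu_j$ as measures. Thus $E\hat\nu_j\le\kappa^j\mathcal K^j\nu_0$, which makes $f(z_{k,j})$ uniformly integrable. ∎

For $L=0$, this selection is realized by an error process on the complete graph. Node $k$ hears only the node of rank $J_k$ and adopts its estimate. If that node is $k$ itself, it hears no one and keeps its own estimate. Since $E[a_{k,l,i}\mid\mathcal F_i]\le\kappa/N$, these *ranked errors* are $\kappa$-balanced with uniform $\pi$. In Appendices B, D and E, the nodes are identical and have independent data.

**Lemma 2.** *Let $\nu_0=\delta_0$, and let $\mathcal K$ add an independent copy of a nonconstant variable $\xi$. Put $\Lambda(\theta)=\ln Ee^{\theta\xi}$.*

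*(i) Suppose $\Lambda$ is finite on $(0,\infty)$, tends to infinity, and satisfies $\ln\kappa+\Lambda(\theta)>0$ for all $\theta\ge2$. Then $\int e^{2z}d\nu_n>1$ for some $n$.*

*(ii) Suppose $E|\xi|<\infty$, and some $\theta_0>0$ interior to the domain of $\Lambda$ satisfies $\Lambda'(\theta_0)=0$ and $\ln\kappa+\Lambda(\theta_0)>0$. Then $\int z\,d\nu_n>0$ for some $n$.*

*Proof.* Write $\tau_j=\mathcal T\nu_j$, and let $Z_l$ be a sum of $l$ independent copies of $\xi$. If $\tau_j[x,\infty)\ge c$ with $0<c\le\kappa^{-m}$, then

$$\tau_{j+l}[x+y,\infty)\ge c\,\kappa^lP(Z_l\ge y)\qquad(0\le l\le m,\ y\in\mathbb R).\tag{18}$$

This follows by induction on $l$. Applying $\mathcal K$ replaces $Z_l$ by $Z_{l+1}$. Applying $\mathcal T$ multiplies the bound by $\kappa$, since the product does not exceed one.

Iterating (18) gives, for any $a$,

$$\tau_{jm}[jma,\infty)\ge\kappa^{-m}\varrho^j,\qquad\varrho=\min\{1,\kappa^mP(Z_m\ge ma)\}.\tag{19}$$

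We use Cramér's theorem [18] in the following form. If $\theta>0$ is interior to the domain of $\Lambda$ and $a=\Lambda'(\theta)$, then $m^{-1}\ln P(Z_m\ge ma)\to\Lambda(\theta)-\theta a$.

For (i), let $\theta_0$ minimize $\Lambda$ on $[2,\infty)$. Then $\Lambda'(\theta_0)\ge0$ and $(\theta_0-2)\Lambda'(\theta_0)=0$. By strict convexity, any $\theta$ slightly above $\theta_0$ satisfies

$$a=\Lambda'(\theta)>0,\qquad\ln\kappa+\Lambda(\theta)-(\theta-2)a>0.$$

Hence $\varrho e^{2ma}>1$ for large $m$. By (19),

$$\int e^{2z}d\nu_{jm+1}\ge e^{\Lambda(2)}\kappa^{-m}(\varrho e^{2ma})^j\to\infty\quad\text{as }j\to\infty.$$

For (ii), any $\theta$ slightly above $\theta_0$ gives $a=\Lambda'(\theta)>0$ and $\ln\kappa+\Lambda(\theta)-\theta a>0$. So $\varrho=1$ for large $m$. By (19) and (18), $\tau_{(j+1)m}$ stochastically dominates $jma+Z_m$. The mean of $\nu_{(j+1)m+1}$ is then at least $jma+(m+1)E\xi$, which is positive for large $j$. ∎

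## Appendix B. Derivation of the Lower Bounds in (11) and (12)

Given $g$, put $c=g_1/\|g\|$. The square of (8) equals

$$r^2(1-c^2)+\big(rc(1-\epsilon\|g\|^2)+\epsilon\|g\|\sigma\zeta\big)^2.$$

The first term is nondecreasing in $r$. The second is the square of a Gaussian variable whose variance is fixed and whose mean is nondecreasing in modulus, so it is stochastically nondecreasing. Thus the kernel (8) is monotone.

Use ranked errors with scores $\|x_{k,i}\|$. Lemma 1 with $f(r)=r^2$ gives the lower bound in (11).

For (12), couple two copies of the score process by using the same $J_k$ and the same uniform variables in the quantile representation of $\mathcal K$. Nodewise order of the scores implies order of the ranked scores, so the coupling preserves it. For all $i\ge n$, $\mathrm{MSD}_i$ is therefore at least the MSD after $n$ steps from zero scores. Choosing first $n$ and then $N$ large makes the latter arbitrarily close to $\int r^2d\nu_\infty$. ∎

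## Appendix C. Derivation of (13)

Put $\bar\sigma_v^2=\max_k\sigma_{v_k}^2$ and $\underline\sigma_u^2=\min_k\sigma_{u_k}^2$. Choose $B<b_0<b_1<b$, and set

$$t=\frac{b_0}{2\bar\sigma_v^2},\qquad q=\frac t\mu,\qquad\gamma=\Big(1+\frac{b_0\underline\sigma_u^2}{\bar\sigma_v^2}\Big)^{-1/2},\qquad\lambda=\kappa\gamma<1.$$

Take $\mu$ small enough that $q\ge1$. We drop the time index and mark the next iteration by $+$.

Let $s_k=\|y_k\|^2$, $z_k=u_k^Ty_k$ and $\beta_k=\max\{s_k,b_0\}$. Expanding (2) and using $1+x\le e^x$ gives $\|x_k^+\|^2\le G_k+R_k$, where

$$G_k=\beta_k\exp\frac{s_k-\beta_k+2\mu z_k(v_k-z_k)}{\beta_k},\qquad R_k=\mu^2\|u_k\|^2(v_k-z_k)^2.$$

Condition on $(\mathcal F_i,A_i)$. Integrating first over $v_k$ and then over $z_k$ yields, for $0\le\alpha\le2/\sigma_{v_k}^2$,

$$Ee^{\alpha z_k(v_k-z_k)}=\big(1+\alpha(2-\alpha\sigma_{v_k}^2)\sigma_{u_k}^2s_k\big)^{-1/2}.$$

Take $\alpha=2t/\beta_k\le1/\bar\sigma_v^2$. The right side is at most $\gamma$ when $s_k\ge b_0$, and at most one otherwise. Hence

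$$E[G_k^q\mid\mathcal F_i,A_i]\le\gamma s_k^q+b_0^q.$$

Define $Z=\sum_k\pi_k\|x_k\|^{2q}$ and $U=(b_1^q+Z)^{1/q}$. Then

$$\max_k\|x_k\|^2\le(\min_k\pi_k)^{-1/q}\,U.\tag{20}$$

By Minkowski's inequality, $U^+\le(b_1^q+\sum_k\pi_kG_k^q)^{1/q}+\sum_kR_k$. Jensen's inequality, (4) and (20) now give

$$E[U^+\mid\mathcal F_i]\le\big(U^q-(1-\lambda)Z+b_0^q\big)^{1/q}+C\mu^2(1+U),$$

where $C$ depends only on $N$, $M$, $\pi$ and the variances.

Since $U\ge b_1$, we have $Z/U^q=1-(b_1/U)^q\ge1-b_1/U$. Bounding the concave function $x^{1/q}$ by its tangent at $U^q$, we obtain

$$E[U^+\mid\mathcal F_i]\le U-\frac{\mu(1-\lambda)}t(U-b_1)+\frac\mu t\Big(\frac{b_0}{b_1}\Big)^qU+C\mu^2(1+U).$$

The last two terms are $o(\mu)(1+U)$, uniformly over the error process. Taking expectations and iterating gives $\limsup_iEU\le b_1+o(1)$ as $\mu\to0$. The factor in (20) tends to one, so (13) follows. ∎

## Appendix D. Derivation of (14)

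Let $r=\sqrt b$, and define $\xi_{k,i}=(e_1^Tu_{k,i})(v_{k,i}-re_1^Tu_{k,i})$. Then

$$Ee^{\theta\xi}=\big(1+\theta(2r-\theta\sigma_v^2)\sigma_u^2\big)^{-1/2}.$$

This function is stationary at $\theta_0=r/\sigma_v^2$, where it equals $(1+b/\sigma^2)^{-1/2}>1/\kappa$. Choose $\kappa'\in(1,\kappa)$ for which this value also exceeds $1/\kappa'$. Lemma 2(ii), applied with $\kappa'$, gives $n$ such that $\int z\,d\nu_n>0$.

*The error process.* Divide time into blocks of $n$ iterations, indexed within a block by $j$. Define scores by

$$S_{k,0}=0,\qquad S_{k,j+1}=\sum_la_{k,l,j}S_{l,j}+\xi_{k,j}.\tag{21}$$

Let $L=\lceil\sqrt N\rceil$, and draw $J_k$ from (17) with $\kappa'$. Node $k$ hears exactly the nodes of ranks $J_k+1,\dots,J_k+L$, and averages their estimates uniformly with its own.

A given node falls in this window with conditional probability at most $L\kappa'/N$, and all weights are at most $1/L$. The conditional expected column sums are thus at most $\kappa'+1/L$. For large $N$, the errors are $\kappa$-balanced.

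*The mean score.* Put $\Xi=\sum_{j<n}\max_k|\xi_{k,j}|$. It bounds all $|S_{k,j}|$, and $E\Xi\le n(NE\xi^4)^{1/4}$. The average in (21) is at least the score of rank $J_k+L$ minus $2\Xi/L$.

Run the process of Lemma 1 with the same $J_k$ and $\xi_{k,j}$. Induction gives $S_{k,j}\ge z_{k,j}-2j\Xi/L$ for all $k$. Since $E\Xi/L\to0$, Lemma 1 shows that $\beta:=ES_{k,n}>0$ for large $N$. Fix such an $N$.

*The bias.* The shifted deviations $x'_{k,i}=x_{k,i}-re_1$ obey (2) with $v_{k,i}$ replaced by $v_{k,i}-re_1^Tu_{k,i}$. Over block $s$,

$$x'_{k,(s+1)n}=\sum_l\Phi_{k,l}\,x'_{l,sn}+\chi_k.$$

The pair $(\Phi,\chi)$ is i.i.d. across blocks and independent of the state at the start of the block. Its entries are polynomials in $\mu$ with integrable coefficients.

By symmetry among the nodes, $Ex'_{k,sn}=m_s$ does not depend on $k$, and

$$m_{s+1}=Pm_s+E\chi_k,\qquad P=E\sum_l\Phi_{k,l}.$$

Reversing the signs of coordinates $2,\dots,M$ of all regressors leaves the weights unchanged. So the first row of $P$ vanishes off the diagonal. Expansion in $\mu$ gives

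$$P_{11}=1-\mu\alpha+O(\mu^2),\qquad e_1^TE\chi_k=\mu\beta+O(\mu^2).$$

Here $\alpha>0$ is the mean of the final value of (21), with the same weights and with $(e_1^Tu_{k,j})^2$ in place of $\xi_{k,j}$.

For small $\mu$, therefore, $e_1^Tm_s$ converges to $\beta/\alpha+O(\mu)$. The same expansion over part of a block shows that this coordinate of the mean changes by only $O(\mu)$ within a block. Hence $\liminf_ie_1^TEx_{k,i}\ge r+\beta/\alpha-O(\mu)>r$, which proves (14). ∎

## Appendix E. Derivation of Result 4(b)

Apply Lemma 2(i) to $\xi=\ln Y$, for which $\Lambda(\theta)=\ln h(\epsilon,\theta)$. Together with Lemma 1, it gives $n$ and $N$ such that $\Gamma:=Ee^{2z_{k,n}}>1$.

Let $\bar x_{k,i}$ solve (2) with the same weights, regressors and initial values, but without noise. Use ranked errors, resetting the scores to zero every $n$ iterations. When node $k$ adopts the estimate of node $l$, give it the score of $l$ plus $\ln(\|\bar x_{k,i+1}\|/\|\bar x_{l,i}\|)$.

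Given $(\mathcal F_i,A_i)$, these increments are independent copies of $\ln Y$. The scores and selections within a block are therefore independent of everything before the block. Let $o(k)$ be the node, at the start of the block, from which the final estimate of node $k$ descends. Then

$$\|\bar x_{k,(s+1)n}\|^2=e^{2z_{k,n}}\|\bar x_{o(k),sn}\|^2.$$

Induction on $s$ gives $E\|\bar x_{k,sn}\|^2=\Gamma^s\|x_{1,0}\|^2$ for every $k$.

These errors do not depend on the noise. Hence $\bar x_{k,i}$ is the conditional mean of $x_{k,i}$ given the regressors and the errors, and $E\|x_{k,sn}\|^2\ge\Gamma^s\|x_{1,0}\|^2$. ∎

## Appendix F. Derivation of (16)

We use the identity $\ln\omega=(1+\omega)/\omega$ and write $t=p\epsilon$.

*Upper limit.* Fix $0<t<\omega/2$. Since $Y^2=1-\epsilon g_1^2(2-\epsilon\|g\|^2)$, we have $Y^{t/\epsilon}\to e^{-tg_1^2}$ as $\epsilon\to0$.

Also, $Y\le\max\{1,\epsilon\|g\|^2-1\}$. The tangent to $\ln(s-1)$ at $s=1+\omega$ gives $\ln(s-1)\le s/\omega$. Therefore $Y^{t/\epsilon}\le e^{t\|g\|^2/\omega}$, which is integrable. By dominated convergence,

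$$h(\epsilon,t/\epsilon)\to(1+2t)^{-1/2}.$$

Letting $t\uparrow\omega/2$ gives $\limsup_{\epsilon\to0}H(\epsilon)\le1/\kappa_c$.

*Lower bound.* Let $p\ge2$, and note that $Y\ge|1-\epsilon g_1^2|$. If $t\le1/2$, the inequalities of Jensen and Bernoulli give

$$h(\epsilon,p)\ge(1-\epsilon)^p\ge1-t\ge\tfrac12>1/\kappa_c.$$

Now let $t>1/2$. Substituting $s=\sqrt\epsilon\,|g_1|$ gives

$$h(\epsilon,p)\ge\frac{\int_0^\infty e^{-\Psi(s)/\epsilon}ds}{\int_0^\infty e^{-s^2/(2\epsilon)}ds},\qquad\Psi(s)=\frac{s^2}2-t\ln|1-s^2|.\tag{22}$$

Put $s_0=\sqrt{(1-2t/\omega)_+}$ and $s_1=\sqrt{1+2t}$. On $[0,s_0]$,

$$-\ln(1-s^2)\le\frac{s^2}{1-s^2}\le\frac{\omega s^2}{2t},\qquad\text{so}\qquad\Psi(s)\le\frac{\kappa_c^2s^2}2.$$

Next, $\Psi'(s_1)=0$, and on $[s_1,\infty)$,

$$\Psi''(s)=1+\frac{2t(s^2+1)}{(s^2-1)^2}\le2+\frac1t<\kappa_c^2.$$

The value $\Psi(s_1)=\frac12+t-t\ln(2t)$ is concave in $t$. It vanishes at $t=\omega/2$, with slope $-\ln\omega$. Hence

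$$\Psi(s_1)\le\Big(\frac\omega2-t\Big)\ln\omega\le\frac{\kappa_c^2s_0^2}2.$$

It follows that, for $r\ge0$,

$$\Psi(s_1+r)\le\frac{\kappa_c^2(s_0^2+r^2)}2\le\frac{\kappa_c^2(s_0+r)^2}2.$$

The intervals $[0,s_0]$ and $[s_1,\infty)$ therefore contribute at least $\int_0^\infty e^{-\kappa_c^2s^2/(2\epsilon)}ds$ to the numerator of (22). The interval between them contributes a positive amount. Thus $h(\epsilon,p)>1/\kappa_c$. Since the minimum in (5) is attained, (16) follows. ∎
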